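# Limits of Deep Nonparametric Estimation of Operators: Depth at Constant Width Doubles the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator between Hilbert spaces is often learned by encoding its inputs and outputs and fitting a ReLU network by least squares. We determine the worst-case generalization error of this method for Lipschitz operators whose encoded inputs have intrinsic dimension $d$. For high-dimensional outputs, one hidden layer gives the nearly minimax rate $(\log n/n)^{2/(2+d)}$. With two or more hidden layers of equal width, the best rate over all widths and depths is exactly $(\log n/n)^{2/(2+2d)}$. The lower bound holds for every empirical risk minimizer, and the loss already occurs for a fixed linear transport equation. Up to logarithmic factors, we also determine the error for arbitrary layer widths above a fixed constant, and the dependence of the best rates on the output dimension $m$. In particular, the factor $m^{(4+d)/(2+d)}$ in the bounds of Liu, Yang, Chen, Zhao and Liao can be lowered to $m^{2/(2+d)}$ within their network class, and no further.

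## 1 Introduction

Many methods for operator learning encode the input and output functions as vectors and train a network between the two codes [4, 14]. Liu, Yang, Chen, Zhao and Liao [16] gave an a priori analysis of this procedure for Lipschitz operators. They use one network for each of the $m$ output coefficients. Apart from the projection errors of the encoders, their Theorems 2 and 4 bound the mean squared error by a multiple of

$$m^{\frac{4+d}{2+d}}\,n^{-\frac{2}{2+d}}\log^6 n. \tag{1}$$

Here $n$ is the sample size and $d$ is the dimension of the set of encoded inputs. Their design rule fixes the product of depth and width, and leaves the two factors free.

For scalar outputs, this freedom agrees with existing theory. Deep fully connected networks [11, 12] and shallow networks [23] both attain the minimax rate $n^{-2/(2+d)}$ [19], up to logarithms. For operators, however, $m$ must grow for the projection error to vanish, and (1) deteriorates. We ask whether this deterioration is real, and whether depth and width remain interchangeable.

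The later work that we know does not answer these questions. The Banach space extension [6] also has a polynomial factor in $m$. The minimax results [1, 17] optimize over all estimators, so they do not distinguish architectures. The bounds in [3, 22] are free of $m$, but concern shallow networks and targets of bounded variation norm.

Three works are closest to our lower bounds. Fan, Gu and Zhou [8] treat scalar outputs and show that *some* approximate minimizer has large error, by constructing a network that fits the noise. Kur and Rakhlin [13] bound the error of least squares over convex classes from below, by comparing how well a small ball and the whole class correlate with noise. Lanthaler, Mishra and Karniadakis [14] bound the error of linear decoders from below by a sum of covariance eigenvalues. We use all three ideas.

Our contributions are the following.

1. For networks whose hidden layers are shared by all outputs, we prove an upper bound independent of $m$. For large $m$ we match it up to logarithms for general layer widths. This identifies the architectures that attain the minimax rate.
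2. We prove a depth separation in favor of shallow networks. Up to logarithms, root mean squared error $\varepsilon$ takes $\varepsilon^{-2-d}$ samples with one hidden layer, and $\varepsilon^{-2-2d}$ samples with the best deep network of constant width. We exhibit the separation on one fixed transport problem.
3. We determine the best rates for every $m\le n$, up to logarithms. This shows how far (1) can be improved.

Section 2 describes the framework and Section 3 states the main bounds. Section 4 treats the transport equation and Section 5 treats finite output dimensions. Section 6 proves the theorems and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 A general framework

### 2.1 Preliminaries

An *architecture* is a tuple $\mathbf p=(p_1,\dots,p_L)$ of hidden widths, so $L$ counts hidden layers. Let $m\in\mathbb N\cup\{\infty\}$, with $\mathbb R^\infty=\ell^2$. The class $\mathcal F(m,\mathbf p)$ consists of the maps $f:\mathbb R^{d_{\mathcal X}}\to\mathbb R^m$ of the form

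$$f(x)=W_{L+1}\,\mathrm{ReLU}\big(W_L\cdots\mathrm{ReLU}(W_1x+b_1)\cdots+b_L\big)+b_{L+1},$$

with these widths and unrestricted weights. For finite $m$, the class $\mathcal F_{\rm sep}(m,\mathbf p)=\mathcal F(1,\mathbf p)^m$ has a separate network for each output, as in [16].

Put $p_0=1$ and

$$U_l=\sum_{i=1}^l p_{i-1}p_i,\qquad K=\sum_{l=1}^L U_l .$$

Up to constants, $K$ is the depth-weighted parameter count of [2]. An architecture has *constant width* $p$ if every $p_l$ equals $p$. In that case $K=p$ for $L=1$, and $p^2L^2/4\le K\le p^2L^2$ for $L\ge2$.

**Notations.** Positive constants $c,C$ may change from line to line. They depend only on $d_{\mathcal X}$ and the parameters $d,A,\sigma$ below, and never on $m$, $n$ or $\mathbf p$. A subscript $\eta$ allows further dependence on $\eta$. Throughout, $n$ exceeds such a constant, and all widths are at least $p_*=\max\{24,d_{\mathcal X}\}$. We write $P$ for expectation over a fresh input, $P_n$ for the sample average, and $e_k$ for the coordinate vectors.

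### 2.2 Problem setup and the estimator

**Setting 1.** Let $\Psi:\mathcal X\to\mathcal Y$ be an operator between separable Hilbert spaces. We observe $n$ independent copies $(u_i,v_i)$ of a pair $u\sim\gamma$, $v=\Psi(u)+\tilde\epsilon$. An encoder $E_{\mathcal X}:\mathcal X\to\mathbb R^{d_{\mathcal X}}$ and a 1-Lipschitz decoder $D_{\mathcal X}$ are fixed. The encoder $E_{\mathcal Y}:\mathcal Y\to\mathbb R^m$ takes coefficients in a fixed orthonormal system, and $D_{\mathcal Y}$ is its adjoint. We put $\Pi_{\mathcal X}=D_{\mathcal X}\circ E_{\mathcal X}$ and $\Pi_{\mathcal Y}=D_{\mathcal Y}\circ E_{\mathcal Y}$.

Let $x_i=E_{\mathcal X}(u_i)$ and $y_i=E_{\mathcal Y}(v_i)$. We call $\hat f\in\mathcal F$ an *empirical risk minimizer* (ERM) if

$$\sum_{i=1}^n\|\hat f(x_i)-y_i\|^2\le\inf_{f\in\mathcal F}\sum_{i=1}^n\|f(x_i)-y_i\|^2+\frac1n .$$

The tolerance ensures existence. Predictions are clipped at test time, a practice also mentioned in [16]. Let $\mathrm{clip}$ be the radial projection onto the ball of radius 2, and define

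$$\operatorname{err}(f)=\mathbb E_{u\sim\gamma}\big\|D_{\mathcal Y}\circ\mathrm{clip}\circ f\circ E_{\mathcal X}(u)-\Psi(u)\big\|_{\mathcal Y}^2 .$$

## 3 Main results

### 3.1 Assumptions

**Assumption 1 (Low-dimensional inputs).** The encoded inputs lie in a compact set $\Omega\subset[0,1]^{d_{\mathcal X}}$. For every $0<r\le1$, the set $\Omega$ is covered by at most $Ar^{-d}$ cubes of side $r$. Here $1\le d\le d_{\mathcal X}$ is an integer and $A\ge2^d$.

**Assumption 2 (Lipschitz operator).** The operator $\Psi$ is 1-Lipschitz, and $\|\Psi(u)\|_{\mathcal Y}\le1$ for all $u$.

**Assumption 3 (Noise).** The noise is independent of $u$, has mean zero, and satisfies $\|\tilde\epsilon\|_{\mathcal Y}\le\sigma$, where $0<\sigma\le1$.

These assumptions are in force from now on. After rescaling, Assumption 1 covers both the general case $d=d_{\mathcal X}$ and the manifold case of [16].

To isolate the error due to the network, let $\mathcal P_m$ be the family of problems in which both projection errors vanish. Such a problem reads

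$$y=\Gamma(x)+\epsilon,\qquad \operatorname{err}(f)=P\|\mathrm{clip}\circ f-\Gamma\|^2,$$

where $\Gamma=E_{\mathcal Y}\circ\Psi\circ D_{\mathcal X}$. By Kirszbraun's theorem, every 1-Lipschitz map $\Gamma$ from $\Omega$ to the unit ball of $\mathbb R^m$ arises in this way. Define

$$\underline R(\mathcal F)=\sup_{\mathcal P_m}\inf_{\hat f}\mathbb E\operatorname{err}(\hat f),\qquad \overline R(\mathcal F)=\sup_{\mathcal P_m}\sup_{\hat f}\mathbb E\operatorname{err}(\hat f),$$

where $\hat f$ ranges over measurable choices of an ERM. A lower bound on $\underline R$ applies even if the minimizer is chosen with knowledge of $\Psi$.

### 3.2 Generalization error with general architectures

**Theorem 1.** For every $m\le\infty$ and every architecture, every ERM over $\mathcal F(m,\mathbf p)$ satisfies

$$\mathbb E\operatorname{err}(\hat f)\le C\Big(p_L^{-2/d}+\frac{K\log n}{n}+\mathbb E\|\Pi_{\mathcal X}(u)-u\|_{\mathcal X}^2\Big)+\mathbb E\|\Pi_{\mathcal Y}\Psi(u)-\Psi(u)\|_{\mathcal Y}^2 .$$

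**Theorem 2.** Let $m\ge2^{d+3}p_L$.

(i) For every architecture,

$$\underline R(\mathcal F(m,\mathbf p))\ge c\min\Big\{1,\ p_L^{-2/d}+\frac{K}{n\log^2n}\Big\}.$$

(ii) Fix $0<\eta<1$. For every architecture of constant width $p$ with $K\le n^{1-\eta}$,

$$\underline R(\mathcal F(m,\mathbf p))\ge c_\eta\Big(p^{-2/d}+\frac{K\log n}{n}\Big).$$

**Corollary 1.** Let $m\ge n$, and let $R$ be either $\underline R$ or $\overline R$. Then, up to constant factors,

$$\inf_{L=1}R(\mathcal F(m,\mathbf p))\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{2+d}},\qquad \inf_{\substack{L\ge2\\ \text{constant width}}}R(\mathcal F(m,\mathbf p))\asymp\Big(\frac{\log n}{n}\Big)^{\frac2{2+2d}} .$$

These results are proved in Sections 6.2 and 6.3. The two network terms depend on different parts of the architecture.

- The **approximation error** $p_L^{-2/d}$ depends only on the last hidden layer. This layer limits the dimension of the span of the predictions.
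- The **stochastic error** depends on all hidden weights. Two adjacent layers of width $p$ supply $p^2$ weights, and least squares uses them to fit noise.

This gives a design rule for $m=\infty$. Up to logarithms, least squares attains $n^{-2/(2+d)}$ if and only if both $p_L$ and $K$ have order $n^{d/(2+d)}$. Since $K\ge p_{L-1}p_L$, the penultimate layer must then have polylogarithmic width. Depth is harmless in the shape $(p_*,\dots,p_*,p)$, for which $K\le C(L^2+p)$.

## 4 Generalization error for a transport equation

The problems used for Theorem 2 may depend on the architecture. We now give one problem that depends on neither the architecture nor $n$.

**Example 1.** On the torus $\mathbb R^d/\mathbb Z^d$, consider $\partial_tv+x\cdot\nabla_zv=0$ with initial condition

$$v_0(z)=\sum_{k\in\mathbb N^d}\alpha_k\sqrt2\cos(2\pi k\cdot z),\qquad \alpha_k=\frac{c_d\,|k|^{-1-d/2}}{\log(2+|k|)} .$$

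Here $\mathbb N=\{1,2,\dots\}$, and $c_d>0$ is chosen so that $4\pi^2\sum_k|k|^2\alpha_k^2=1$. The input is the constant velocity $x$, uniform on $[0,1]^d$. The output is the solution at time one, $\Psi(x)=v_0(\cdot-x)\in L^2$. The noise is the constant function $\pm\sigma$, with a uniformly random sign. The input encoder is the identity, and the output encoder uses the full real trigonometric basis.

**Theorem 3.** Fix $0<\eta<1$. In Example 1, the following holds with probability at least $1-1/n$. Simultaneously for all constant-width architectures with $L\ge2$ and $K\le n^{1-\eta}$, every ERM satisfies

$$\operatorname{err}(\hat f)\ge c_\eta\, n^{-\frac{2}{2+2d}}\log^{-2}n .$$

In contrast, every ERM with one hidden layer of width $\lceil(n/\log n)^{d/(2+d)}\rceil$ has expected error at most $C(\log n/n)^{2/(2+d)}$.

Theorem 3 is proved in Section 6.4. Because the bound is simultaneous, selecting depth and width by cross-validation within this range does not help. Some restriction on size is necessary here: a very wide network can interpolate the data by adding $n$ thin spikes to an accurate fit. Theorem 2(i) covers such networks by using a discrete input distribution.

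## 5 Dependence on the output dimension

**Theorem 4.** Let $1\le m\le n$. For each family in the table, the infima of $\underline R$ and of $\overline R$ over the family lie between $c\,r_n/\log^2n$ and $C\,r_n\log n$.

| | Family of network classes | $r_n$ |
|---|---|---|
| (a) | $\mathcal F_{\rm sep}(m,\mathbf p)$, any architecture | $(m/n)^{2/(2+d)}$ |
| (b) | $\mathcal F(m,\mathbf p)$, constant width, $L\ge2$ | $\min\{(m/n)^{2/(2+d)},\ n^{-2/(2+2d)}\}$ |
| (c) | $\mathcal F(m,\mathbf p)$, $L=1$ | $n^{-2/(2+d)}$ |

Theorem 4 is proved in Section 6.5. Row (a) improves (1) by a factor $m$ and shows that no choice of layer sizes gives a further polynomial gain. By row (b), sharing deep layers of constant width brings no polynomial gain until $m$ exceeds $n^{d/(2+2d)}$. Row (c) removes the dependence on $m$.

**Remark 1.** The lower bounds in Theorems 2 and 4 also hold without clipping, since clipping only reduces the error. They remain true if a constraint $\|f_k\|_\infty\le M$ with $M\ge2$ is imposed during training, as in the formal definition in [16]. Indeed, every network with which their proofs compare an ERM has coordinates in $[0,2]$.

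## 6 Proof of main results

### 6.1 Preliminaries

Put $\varrho(z)=\min\{\|z\|^2,1\}$, and let $T$ be truncation of a real number to $[-1,1]$. Considering the cases $\|y\|\le2$ and $\|y\|>2$ gives

$$\varrho(y-z)\le\|\mathrm{clip}(y)-z\|^2\le9\varrho(y-z)\qquad(\|z\|\le1). \tag{2}$$

**Lemma 1.** Let $m<\infty$, and fix points $x_1,\dots,x_N$ and reals $t_{ik}$. As $f$ ranges over $\mathcal F(m,\mathbf p)$, the number of arrays $(\mathbf 1\{f_k(x_i)>t_{ik}\})_{i,k}$ is at most

$$\exp\big(C(K+mp_L)\log(2NmK)\big).$$

Suppose $K\le n$, and put $V=C_0K\log n$ for a large constant $C_0$. For any real function $F$ and any $a>0$, every subclass of $\{T((f-F)/a):f\in\mathcal F(1,2\mathbf p)\}$ has the following property:

$$\text{on any }2n^2\text{ points, it contains a sup-norm }n^{-3}\text{-net of size at most }e^V. \tag{3}$$

To see this, repeat each point once for each threshold in $[-1,1]\cap n^{-3}\mathbb Z$. Apply Lemma 1, and keep one function for each array.

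**Lemma 2.** Let $\mathcal H$ be a class of $[-1,1]$-valued functions satisfying (3), with $V\ge1$.

(a) For $N\in\{n,n^2\}$, both $Z=N\sup_h(P-2P_N)h^2$ and $Z=N\sup_h(P_N-2P)h^2$ satisfy $\mathbb Ee^{Z/3}\le e^{V+1}$.

(b) Let $\xi_i$ be independent uniform signs, independent of the inputs, and fix $0<\lambda\le\log n$. With probability at least $1-4e^{-V}$, every $h\in\mathcal H$ satisfies

$$\lambda\sum_{i=1}^n\xi_ih(x_i)\le2e^\lambda nPh^2+9V .$$

In our applications, the suprema can be restricted to a countable dense set of weights, so they are measurable.

**Lemma 3.** Let $s:\mathbb R\to\mathbb R^m$, with $m<\infty$, be a right-continuous step function with at most $J$ jumps. Let $\nu$ be a compactly supported probability measure, and let $\varepsilon>0$. Some network equals $s$ outside a set of $\nu$-measure less than $\varepsilon$, and its value at each $t$ lies in the convex hull of $\{0\}\cup s([t-\varepsilon,t+\varepsilon])$. Its hidden widths can be taken to be either

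(a) $(2J)$, or

(b) $(4w,4mk)$, for any positive integers $w,k$ with $wk\ge J$.

In particular, $s$ can be matched exactly on any finite set.

Divide $[0,1)$ into $B$ equal *blocks*, and each block into $q$ equal *cells*, all closed on the left and open on the right. A *selector* is the indicator of a union of cells, with at most one cell from each block. Put

$$K'=\max_l\,(L-l+1)U_l .$$

Then $L\le K'$ and $K\le K'(1+\log L)$. At constant width, the choice $l=\lfloor L/2\rfloor+1$ gives $K'\ge K/6$.

**Lemma 4.** Let $\underline p=\min_{1\le l\le L}p_l\ge24$ and $\kappa=\lceil\log(q+1)/\log\underline p\rceil$. Suppose $B=1$ or $B\le cK'/\kappa$. Then every selector agrees, on any given finite subset of $[0,1)$, with a network $\mathbb R\to[0,2]$ of hidden widths $\mathbf p$.

### 6.2 Proof of Theorem 1

We need a stochastic bound and an approximation bound, both independent of $m$. The first avoids covering the vector-valued class, whose entropy grows with $m$.

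**Lemma 5.** Let $y=F(u)+\epsilon$, where $\|F\|\le1$, and $\epsilon$ is centered, independent of $u$ and bounded by 1. For every ERM $\hat f$ over $\mathcal F(m,\mathbf p)$ and every fixed $f^\circ$ in this class,

$$\mathbb E\,P\varrho(\hat f-F)\le C\Big(P\|f^\circ-F\|^2+\frac{K\log n}{n}\Big).$$

Here networks are evaluated at $x=E_{\mathcal X}(u)$.

**Lemma 6.** Let $\nu$ be any probability measure on $\Omega$. Let $\Gamma:\Omega\to\mathbb R^m$ be 1-Lipschitz and bounded by 1. For every $p$, some network $f$ with one hidden layer of width $p$ satisfies

$$\int\|f-\Gamma\|^2\,d\nu\le Cp^{-2/d}.$$

Apply Lemma 6 with $p=p_L$ to $\Gamma=E_{\mathcal Y}\circ\Psi\circ D_{\mathcal X}$ and the law of $x$. The first $L-1$ layers can copy the nonnegative vector $x$, so the approximant is realized by some $f^\circ\in\mathcal F(m,\mathbf p)$.

For $F=E_{\mathcal Y}\circ\Psi$, we have $\|F(u)-\Gamma(x)\|\le\|u-\Pi_{\mathcal X}(u)\|$. Hence

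$$P\|f^\circ-F\|^2\le Cp_L^{-2/d}+2\,\mathbb E\|\Pi_{\mathcal X}(u)-u\|^2 .$$

By orthogonality,

$$\operatorname{err}(\hat f)=P\|\mathrm{clip}\circ\hat f-F\|^2+P\|\Pi_{\mathcal Y}\Psi-\Psi\|^2.$$

Lemma 5 and (2) finish the proof. ∎

### 6.3 Proof of Theorem 2 and Corollary 1

Identify $[0,1]^d$ with a face of $[0,1]^{d_{\mathcal X}}$. For coefficients with $4\pi^2\sum_k|k|^2\alpha_k^2\le1$, put

$$\Gamma^\alpha(x)=\Big(0,\ \big(\alpha_k\cos(2\pi k\cdot x),\ \alpha_k\sin(2\pi k\cdot x)\big)_{k\in\mathbb N^d}\Big).$$

This map is 1-Lipschitz and bounded by 1. We add or remove zero coordinates after the first as needed.

**Lemma 7.** Let $x$ be uniform on $[0,1]^d$, let $\Gamma=\Gamma^\alpha$, and put $Q=\lceil(p_L+1)^{1/d}\rceil$. Every $f\in\mathcal F(m,\mathbf p)$ satisfies

$$\operatorname{err}(f)\ge\tfrac12Q^d\min_{k\in\{1,\dots,Q\}^d}\alpha_k^2.$$

**Lemma 8.** For every architecture and every $m$ (finite in the second inequality),

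$$\underline R(\mathcal F(m,\mathbf p))\ge c\min\Big\{1,\frac{K}{n\log^2n}\Big\},\qquad \underline R(\mathcal F_{\rm sep}(m,\mathbf p))\ge c\min\Big\{1,\frac{mK}{n\log^2n}\Big\}.$$

**Lemma 9.** Consider a problem in $\mathcal P_m$ with $x$ uniform on $[0,1]^d$, first coordinate $\Gamma_1=0$, and noise $\sigma\xi e_1$ for a uniform sign $\xi$. With probability at least $1-1/n$, the following holds simultaneously for all constant-width architectures with

$$K\le n^{1-\eta},\qquad K\log n\ge C_\eta\,np^{-2/d}. \tag{4}$$

Every ERM over $\mathcal F(m,\mathbf p)$ satisfies $\operatorname{err}(\hat f)\ge c_\eta K\log n/n$.

*Proof of Theorem 2.* Take $\alpha_k=(2\pi\sqrt d)^{-1}Q^{-1-d/2}$ on $\{1,\dots,Q\}^d$, and $\alpha_k=0$ elsewhere. This uses $2Q^d+1\le2^{d+3}p_L\le m$ coordinates. Lemma 7 gives

$$\underline R(\mathcal F(m,\mathbf p))\ge cp_L^{-2/d}. \tag{5}$$

Together with Lemma 8, this proves (i). For (ii), use Lemma 9 with $\Gamma=0$ when (4) holds, and use (5) otherwise. ∎

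*Proof of Corollary 1.* The upper bounds follow from Theorem 1. Take $p\asymp(n/\log n)^{d/(2+d)}$ for $L=1$, and $p\asymp(n/\log n)^{d/(2+2d)}$ for $L=2$.

For the lower bounds, put $\eta=1/(2+d)$. If $K>n^{1-\eta}$, Lemma 8 gives $cn^{-\eta}/\log^2n$, which exceeds both rates. Otherwise $2^{d+3}p\le n\le m$, so Theorem 2(ii) applies. It remains to minimize its bound over $p$, using $K=p$ for $L=1$ and $K\ge p^2$ for $L\ge2$. ∎

### 6.4 Proof of Theorem 3

In the trigonometric basis, Example 1 has target $\Gamma^\alpha$ and noise $\sigma\xi e_1$. Since $p\le n$, Lemma 7 shows that every network under consideration has error at least $cp^{-2/d}/\log^2n$.

Work on the event of Lemma 9. Use that lemma when (4) holds, and the preceding bound when it fails. Every ERM then satisfies

$$\operatorname{err}(\hat f)\ge\frac{c_\eta}{\log^2n}\Big(p^{-2/d}+\frac{K\log n}{n}\Big).$$

For $L\ge2$ we have $K\ge p^2$, so the bracket is at least $n^{-1/(1+d)}$. The assertion for one hidden layer follows from Theorem 1. ∎

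### 6.5 Proof of Theorem 4

**Lemma 10.** If $K,m\le n^2$, then

$$\underline R(\mathcal F(m,\mathbf p))\ge c\big((K/m+p_L)\log n\big)^{-2/d},\qquad \underline R(\mathcal F_{\rm sep}(m,\mathbf p))\ge c(K\log n)^{-2/d}.$$

**Lower bounds.** If $K>n^2$, Lemma 8 gives a constant lower bound. Assume $K\le n^2$. For $X>0$ and $0<t\le1$,

$$\max\big\{X^{-2/d},\ \min\{1,tX\}\big\}\ge t^{2/(2+d)}. \tag{6}$$

Combine Lemmas 8 and 10 with (6), taking $X=K\log n$. The choice $t=m/(n\log^3n)$ proves (a). Since $p_L\le K$, the choice $t=1/(n\log^3n)$ proves (c). The logarithmic loss is at most $\log^2n$, because $6/(2+d)\le2$.

For (b), recall that $K\ge p^2$. If $m\ge2^{d+3}p$, Theorem 2(i) gives $c(n\log^2n)^{-1/(1+d)}$. Otherwise $p\le CK/m$. Then Lemmas 8 and 10 and (6) apply with $X=K\log n/m$ and $t=m/(n\log^3n)$.

**Upper bounds.** Row (c) follows from Theorem 1.

For (a), take $L=1$ and $p=p_*\lceil(n/m)^{d/(2+d)}\rceil$. Each coordinate of an ERM over $\mathcal F_{\rm sep}$ is an ERM for its own scalar problem. Apply Lemma 5 to each coordinate, comparing with the corresponding coordinate of the network in Lemma 6. Since $\varrho(z)\le\sum_k\varrho(z_k)$, we obtain

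$$\overline R\le C\big(p^{-2/d}+mp\log n/n\big)\le C(m/n)^{2/(2+d)}\log n .$$

For (b) with $m>n^{d/(2+2d)}$, use Theorem 1 with $L=2$ and $p\asymp n^{d/(2+2d)}$.

For smaller $m$, put $k=\lceil(n/m)^{1/(2+d)}\rceil$, so that $m\le k^d$. At most $Ck^d$ grid cubes of side $1/k$ meet $\Omega$. They are distinguished by the index

$$\iota(x)=\sum_j(k+1)^{j-1}\lfloor kx^{(j)}\rfloor,$$

where $x^{(j)}$ are the coordinates of $x$. By Lemma 3(b), two layers of width $C\sqrt k$ compute $\iota$. Two further layers of width $C\sqrt{mk^d}$ map the index to a value of $\Gamma$ in that cube.

These computations are exact outside a set of arbitrarily small probability, and the output always lies in the unit ball. We obtain a constant-width network with $L=4$, $K\le Cmk^d$ and squared approximation error at most $Ck^{-2}$. Lemma 5 gives $\overline R\le C(m/n)^{2/(2+d)}\log n$. ∎

## 7 Conclusion

For Lipschitz operators with high-dimensional outputs, the error of least squares is $p_L^{-2/d}+K/n$, capped at a constant and up to logarithms. Depth and width are therefore not interchangeable. A second hidden layer of equal width replaces $d$ by $2d$ in the best rate, and separate networks for the outputs cost a factor $m^{2/(2+d)}$. A narrow network followed by one wide layer avoids both losses.

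Our results concern global minimizers without penalties, so they do not cover weight decay or early stopping. We have not optimized the dependence of the constants on $d_{\mathcal X}$.

## References

1. B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
2. P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
3. P. M. Berná, A. Falcó and D. Mondéjar. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812.
4. K. Bhattacharya, B. Hosseini, N. B. Kovachki and A. M. Stuart. Model reduction and neural networks for parametric PDEs. arXiv:2005.03180.
5. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
6. K. Chen, C. Wang and H. Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227.
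7. I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 2022.
8. J. Fan, Y. Gu and W.-X. Zhou. How do noise tails impact on deep ReLU networks? arXiv:2203.10418.
9. V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012. arXiv:1104.1732.
10. Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
11. Y. Jiao, G. Shen, Y. Lin and J. Huang. Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.*, 2023.
12. M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. *Ann. Statist.*, 2021.
13. G. Kur and A. Rakhlin. On the minimal error of empirical risk minimization. arXiv:2102.12066.
14. S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. arXiv:2102.09618.
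15. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
16. H. Liu, H. Yang, M. Chen, T. Zhao and W. Liao. Deep nonparametric estimation of operators between infinite dimensional spaces. arXiv:2201.00217.
17. Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
18. Z. Shen, H. Yang and S. Zhang. Deep network approximation characterized by number of neurons. *Commun. Comput. Phys.*, 2020.
19. C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
20. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
21. P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, 1998.
22. J.-Q. Yang and L. Shi. Variation spaces for encoder–decoder neural operators: approximation and generalization. arXiv:2606.01244.
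23. Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*, 2024.

# Appendix

## A Proof of Lemma 1

We follow the layerwise count of [2]. By Warren's bound [20], $s$ polynomials of degree at most $k$ in $U$ variables have at most $(Cks)^U$ sign patterns.

Fix the activation patterns of the layers before layer $l$ at all $N$ points. The $Np_l$ preactivations of layer $l$ are then polynomials of degree at most $l$ in at most $CU_l$ parameters. Once all hidden patterns are fixed, the $Nm$ outputs are polynomials of degree at most $L+1$ in at most $CU_L+2mp_L$ parameters. The number of arrays is therefore at most

$$\big(C(L+1)Nm\big)^{CU_L+2mp_L}\prod_{l=1}^L(ClNp_l)^{CU_l}.$$

The claim follows because $L$, $p_l$ and $U_L$ are at most $K$. ∎

## B Proof of Lemma 2

(a) We use offset symmetrization, as in [15]. Take an independent sample $x_i'$, and put $a_i=h(x_i)^2$ and $a_i'=h(x_i')^2$. By Jensen's inequality, both exponential moments are at most

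$$\mathbb E\sup_h\exp\Big(\tfrac13\sum_i(a_i-2a_i')\Big).$$

Swapping each pair at random turns the exponent into

$$\sum_i\Big(\tfrac12s_i(a_i-a_i')-\tfrac16(a_i+a_i')\Big),$$

with independent signs $s_i$. Passing to the net in (3) changes it by at most $2Nn^{-3}\le1$. For each net element, the exponential has mean at most 1 over the signs, since $(a-a')^2/8\le(a+a')/6$ on $[0,1]^2$. Summing over the net proves (a).

(b) Draw an $n\times n$ array of independent inputs, and choose $x_i$ uniformly from row $i$, independently for each row. This produces an i.i.d. sample. Let $P_{n^2}$ be the empirical measure of the array.

For $|t|\le1$ we have $\cosh(\lambda t)\le1+e^\lambda t^2$. Hence, conditionally on the array,

$$\mathbb E\exp\Big(\lambda\sum_i\xi_ih(x_i)\Big)\le\exp\big(e^\lambda nP_{n^2}h^2\big).$$

Apply Markov's inequality and a union bound over a net on the array. With probability at least $1-e^{-V}$, every $h$ satisfies

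$$\lambda\sum_i\xi_ih(x_i)\le e^\lambda nP_{n^2}h^2+2V+1,$$

where the last term covers the net error.

By (a), with probability at least $1-e^{1-V}$, every $h$ satisfies $P_{n^2}h^2\le2Ph^2+6V/n^2$. Since $e^\lambda\le n$, the two inequalities give (b). ∎

## C Proof of Lemma 3

For (a), replace each jump by a short linear ramp that ends at the jump. Each ramp uses two units. The measure of the open ramp intervals tends to zero with their length.

Part (b) is a version of the two-layer constructions in [7, 18]. Choose points $t_0<\dots<t_w$ that are neither jumps of $s$ nor atoms of $\nu$. Arrange that $(t_0,t_w)$ contains the support of $\nu$, and that each $(t_{a-1},t_a)$ contains at most $k$ jumps. Let $I_a$ be a slightly smaller closed interval inside $(t_{a-1},t_a)$.

On $I_a$, each coordinate of the ramp approximation has the form

$$\sum_{i=0}^k\big(\mathrm{ReLU}(\lambda_{ai})-\mathrm{ReLU}(\lambda'_{ai})\big),$$

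with affine functions $\lambda_{ai},\lambda'_{ai}$. Let $\Lambda_i$ be the continuous function that equals $\lambda_{ai}$ on each $I_a$, vanishes at every $t_a$ and outside $[t_0,t_w]$, and is affine in the remaining gaps. Define $\Lambda_i'$ in the same way.

All these functions have their knots in one set of $3w+1$ points, so one layer of that width computes them. A second layer with $2m(k+1)\le4mk$ units computes $\sum_i(\mathrm{ReLU}(\Lambda_i)-\mathrm{ReLU}(\Lambda_i'))$ for every coordinate.

Between an endpoint of $I_a$ and the adjacent cut point, all the $\Lambda_i,\Lambda'_i$ equal their endpoint values times a common factor in $[0,1]$. The same is therefore true of the output. Taking the ramps and gaps short enough proves both assertions. ∎

## D Proof of Lemma 4

All computations need to be exact only on finitely many inputs, so Lemma 3 applies at every stage. Two units carry a real number through a layer.

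**Step 1: step functions.** Divide each layer into three parts of size $\lfloor p_i/3\rfloor$. The third part carries the input $t$ and a running sum in $\mathbb R^2$.

For $i\ge2$, the first part of layer $i-1$ and the second part of layer $i$ form a module. By Lemma 3(b), it realizes any $\mathbb R^2$-valued step function with at most $\lfloor p_{i-1}/12\rfloor\lfloor p_i/24\rfloor$ jumps. By Lemma 3(a), the second part of layer 1 is a module for $\lfloor p_1/6\rfloor$ jumps.

Distribute the jumps among the modules and add their outputs. The first $l$ layers then compute $t$ together with any such step function having at most $c_1U_l$ jumps, for an absolute constant $c_1>0$.

A selector has at most two jumps per block, and each module can hold at least two jumps. This proves the lemma when $B=1$ or $B\le c_1U_L/4$. To keep the output in $[0,2]$, assign consecutive whole blocks to each module. For small $\varepsilon$ in Lemma 3, at most two modules are nonzero at any point.

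**Step 2: digit extraction.** This step uses the technique of [2, 18]. Let $l$ attain the maximum in $K'$. If $L-l+1\le6\kappa$, Step 1 suffices when $c$ is small. Otherwise put

$$r=\Big\lfloor\frac{L-l-1}{2\kappa+2}\Big\rfloor .$$

Then $r\ge1$ and $r\ge(L-l+1)/(12\kappa)$. Thus $B/r\le c_1U_l$ when $c$ is small.

Label each block by the index $j\in\{0,\dots,q-1\}$ of its selected cell, or by $j=q$ if none is selected. Put $b=\lfloor\underline p/4\rfloor$. Since $b^2\ge\underline p$, each label can be written with $2\kappa$ digits in base $b$.

Group the blocks into runs of $r$, padding the last run if necessary. Encode the labels $j_0,\dots,j_{r-1}$ of a run as the base-$b$ digits of one number $z\in[0,1)$. By Step 1, the first $l$ layers compute the code $z$ and the left endpoint $t_*$ of the run containing $t$. They therefore also compute $s=Bq(t-t_*)$.

By Lemma 3(a), one layer extracts the digit $\lfloor bz\rfloor$ and replaces $z$ by $bz-\lfloor bz\rfloor$. It uses at most $2b$ units, plus eight to carry $s$, $z$, a partial label and a running sum. After $2\kappa$ such layers, the next label $j_i$ is available. Two more layers add

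$$\mathrm{ReLU}\Big(\mathbf 1_{[0,1)}(s-iq-j_i)-\mathrm{ReLU}(j_i-q+1)\Big)$$

to the running sum. Repeating this for $i=0,\dots,r-1$ computes the selector in at most $L-l-1$ further layers. The remaining layers truncate the result to $[0,1]$ and copy it. ∎

## E Proof of Lemma 5

Since $\varrho\le1$, we may assume $K\le n$. We reduce to scalar networks by the classical device of Gaussian averaging.

Let $g=(g_k)$ have independent standard normal entries, independent of the data. Write $z^g=\sum_kg_kz_k$; for $m=\infty$, this series converges almost surely and in $L^2$. Then $\mathbb E_g[z^gw^g]=\langle z,w\rangle$. For each $f\in\mathcal F(m,\mathbf p)$, we have $f^g\in\mathcal F(1,\mathbf p)$ almost surely.

**Step 1: error on the sample.** Put $\delta_i=\hat f(x_i)-f^\circ(x_i)$ and $b_i=F(u_i)-f^\circ(x_i)$. The definition of an ERM gives

$$\sum_i\|\delta_i\|^2\le2\sum_i\langle\delta_i,b_i+\epsilon_i\rangle+1.$$

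Using $2\langle\delta,b\rangle\le\frac12\|\delta\|^2+2\|b\|^2$, we deduce

$$\sum_i\|\delta_i\|^2\le8\sum_i\|b_i\|^2+4+\mathbb E_g\sum_i\big(8\delta_i^g\epsilon_i^g-(\delta_i^g)^2\big). \tag{7}$$

The vector $(\delta_i^g)_i$ belongs to the cone $\mathcal C\subset\mathbb R^n$ of value vectors of $\mathcal F(1,2\mathbf p)$. The last sum in (7) is therefore at most

$$16\sup_{w\in\mathcal C,\ \|w\|=1}\Big(\sum_iw_i\epsilon_i^g\Big)^2. \tag{8}$$

Put $S(g)=\mathbb E_\epsilon\exp((\epsilon^g)^2/4)\ge1$. Since $\|\epsilon\|\le1$, we have $\mathbb E_gS\le\sqrt2$. For almost every $g$, the $\epsilon_i^g$ are independent and centered. By Jensen's inequality,

$$\mathbb E_\epsilon\exp\big((\epsilon^g)^2/(8S)\big)\le S^{1/(2S)}<2 .$$

They are thus sub-Gaussian with variance proxy $CS$.

Condition on $g$ and the inputs. By (3), the unit vectors of $\mathcal C$ contain a Euclidean $n^{-2}$-net of size at most $e^V$. The sub-Gaussian maximal inequality bounds the conditional mean of (8) by $CSV$. Averaging in (7) gives

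$$\mathbb E\,P_n\|\hat f-F\|^2\le C\big(P\|f^\circ-F\|^2+V/n\big). \tag{9}$$

**Step 2: error on a fresh input.** Let $c_2=\mathbb E\min\{g_1^2,1\}>0$. Jensen's inequality and the bound $\min\{ab,1\}\ge\min\{a,1\}\min\{b,1\}$ for $a,b\ge0$ give

$$c_2\varrho(z)\le\mathbb E_g\varrho(z^g)\le\varrho(z).$$

Consequently,

$$c_2P\varrho(\hat f-F)\le2P_n\varrho(\hat f-F)+\mathbb E_g\sup_{f\in\mathcal F(1,\mathbf p)}(P-2P_n)\big[T(f-F^g)^2\big] .$$

By (3) and Lemma 2(a), the last term has mean at most $3(V+1)/n$. Combining this with (9) proves the lemma. ∎

## F Proof of Lemma 6

For scalar approximation on full-dimensional domains, see [5, 21, 23]. Our proof combines column selection [9] with Maurey's sampling argument, in the spirit of [10]. Write $D=d_{\mathcal X}$ and $h=2^{-J}$. It suffices to obtain squared error $Ch^2$ with $Ch^{-d}$ units, since the zero network handles bounded $p$.

**Step 1: a smooth approximation.** Choose a nonnegative $\psi\in C_c^\infty((-1,1)^D)$ whose integer translates sum to one. Put $\psi_{jz}=\psi(2^j\cdot-z)$. At level $j$, at most $C2^{jd}$ of these functions are nonzero somewhere on $\Omega$. Keep only those, and choose $x_{jz}\in\Omega$ with $\psi_{jz}(x_{jz})>0$. Define

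$$\Gamma^{(j)}=\sum_z\Gamma(x_{jz})\psi_{jz},\qquad \Delta_j=\sum_{z,z'}\big(\Gamma(x_{jz})-\Gamma(x_{j-1,z'})\big)\psi_{jz}\psi_{j-1,z'} .$$

On $\Omega$, we have $\Delta_j=\Gamma^{(j)}-\Gamma^{(j-1)}$ and $\|\Gamma^{(j)}-\Gamma\|\le C2^{-j}$.

Each nonzero term of $\Delta_j$ has a coefficient of norm at most $C2^{-j}$, and the terms have bounded overlap. The support of $\Delta_j$ has volume at most $C2^{j(d-D)}$. Hence

$$\|\Delta_j\|_{H^s}^2\le C2^{j(2s-2+d-D)}$$

for integers $0\le s\le D+2$. By interpolation, this also holds for $s=(D+3)/2$. Thus $G=\Gamma^{(0)}+\sum_{j=1}^J\Delta_j$ is smooth and compactly supported, with

$$\sup_\Omega\|G-\Gamma\|\le Ch,\qquad\|G\|^2_{H^{(D+3)/2}}\le Ch^{-d-1}.$$

**Step 2: a ridge representation.** Fourier inversion in polar coordinates gives $G(x)=\int_{S^{D-1}}G_w(w\cdot x)\,dw$, where

$$G_w(s)=\frac1{2(2\pi)^D}\int_{\mathbb R}\widehat G(tw)|t|^{D-1}e^{its}\,dt$$

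takes values in $\mathbb R^m$. For $\theta=(w,b)\in\Theta=S^{D-1}\times[-\sqrt D,\sqrt D]$, put $\phi_\theta(x)=\mathrm{ReLU}(w\cdot x-b)$ and $a(\theta)=G_w''(b)$. Taylor's formula at $-\sqrt D$ shows that, on the unit cube,

$$G=\text{an affine map}+\int_\Theta a(\theta)\phi_\theta\,d\theta .$$

By Plancherel's theorem,

$$\int_\Theta\|a\|^2\,d\theta\le C\int\|\widehat G(\xi)\|^2|\xi|^{D+3}\,d\xi\le Ch^{-d-1}.$$

**Step 3: selecting units.** Partition $\Omega$ into at most $Ah^{-d}$ pieces, each inside a cube of side $h$. Let $W\subset L^2(\nu)$ consist of the functions that are affine on each piece. Its dimension $r$ is at most $Ch^{-d}$.

The function $\phi_\theta$ is affine on a given cube unless the hyperplane $w\cdot x=b$ meets it. Such $\theta$ form a set of measure at most $Ch$, and for them $|\phi_\theta|\le Ch$ on the cube. Summing over the pieces with their $\nu$-masses gives

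$$\int_\Theta\operatorname{dist}(\phi_\theta,W)^2\,d\theta\le Ch^3 .$$

All integrands are continuous in $\theta$, so we may pass to a Riemann sum with weights $\mu_j>0$. Up to an affine map and a uniform error $h$, the function $G$ equals $\sum_j\mu_ja_j\phi_j$ on the cube, where

$$\sum_j\mu_j\|a_j\|^2\le Ch^{-d-1},\qquad\sum_j\mu_j\operatorname{dist}(\phi_j,W)^2\le Ch^3 .$$

We use the following case of [9, Theorem 1.1]. Given finitely many vectors $z_j$ in a Hilbert space and a subspace $W$ of dimension $r$, some set of at most $2r$ of them has a span $W'$ with

$$\sum_j\operatorname{dist}(z_j,W')^2\le2\sum_j\operatorname{dist}(z_j,W)^2.$$

Apply this to $z_j=\sqrt{\mu_j}\,\phi_j$. The components $\phi_j^\perp$ orthogonal to $W'$ then satisfy $\sum_j\mu_j\|\phi_j^\perp\|^2\le Ch^3$.

**Step 4: sampling the remainder.** The selected units realize $\sum_j\mu_ja_j(\phi_j-\phi_j^\perp)$ exactly. By the Cauchy–Schwarz inequality,

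$$\Lambda:=\sum_j\mu_j\|a_j\|\|\phi_j^\perp\|\le Ch^{1-d/2}.$$

If $\Lambda>0$, draw $k=\lceil h^{-d}\rceil$ independent indices, with probabilities proportional to these summands. Average the corresponding functions $\Lambda a_j\phi_j^\perp/(\|a_j\|\|\phi_j^\perp\|)$. In $L^2(\nu;\mathbb R^m)$, this average has mean $\sum_j\mu_ja_j\phi_j^\perp$ and variance at most $\Lambda^2/k\le Ch^2$.

Some realization therefore has squared error at most $Ch^2$. It needs only $k$ further units, because $\phi_j^\perp-\phi_j\in W'$. The affine map needs $D$ units. The total width is at most $2r+k+D\le Ch^{-d}$. ∎

## G Proof of Lemma 7

This is the eigenvalue argument of [14]. The values of $\mathrm{clip}\circ f$ lie in a linear subspace of dimension at most $p_L+1\le Q^d$. Let $\Pi$ be the orthogonal projection onto it.

The coordinates of $\Gamma^\alpha$ are orthogonal in $L^2([0,1]^d)$, so

$$\operatorname{err}(f)\ge P\|(I-\Pi)\Gamma^\alpha\|^2=\sum_jP\big[(\Gamma_j^\alpha)^2\big]\,\big(1-\|\Pi e_j\|^2\big).$$

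Keep the $2Q^d$ coordinates with frequencies in $\{1,\dots,Q\}^d$. Their second moments are $\alpha_k^2/2$. Since $\sum_j\|\Pi e_j\|^2\le Q^d$, the claim follows. ∎

## H Proof of Lemma 8

Put $G=1$ for the shared class, and $G=\min\{m,n\}$ for the separate class. If $K'<n^2$, then $L<n^2$ and $K\le CK'\log n$. In all cases, therefore,

$$\min\{K'/\log n,\ n\}\ge c\min\{K/\log^2n,\ n\}.$$

For $q\le n$, Lemma 4 has $\kappa\le C\log n$. We can thus choose an integer $1\le B\le n/G$ such that Lemma 4 applies with $q=\lceil n/B\rceil$, and

$$GB\ge c\min\{GK/\log^2n,\ n\}.$$

If $G=n$, then $GB=n$. It therefore suffices to prove a lower bound $cGB/n$.

Let $N=Bq\in[n,2n]$. Take $\Gamma=0$, and let $x$ be uniform on the points $(j/N,0,\dots,0)$ with $0\le j<N$. Let the noise take each value $\pm\sigma e_k$, for $k\le G$, with probability $B/(2n)$. Otherwise it is zero.

Fix a coordinate $k\le G$ and a block. Consider the event that exactly one observation in the block has noise $+\sigma e_k$, and no other observation shares its input. Its probability is at least

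$$n\cdot\frac1{2n}\Big(1-\frac1{2n}-\frac1N\Big)^{n-1}\ge c.$$

When it occurs, select the cell of that observation for a selector $\chi_k$. By Lemma 4, the class contains a network equal to $\sigma\sum_{k\le G}\chi_k(x^{(1)})e_k$ on the sample. Compared with the zero network, it lowers the sum of squares by $\sigma^2$ for each selected cell.

Let $\hat f$ be any ERM, and put $\bar f=\mathrm{clip}\circ\hat f$. Clipping does not increase any residual, so

$$2\,\mathbb E\sum_i\langle\bar f(x_i),\epsilon_i\rangle\ge cGB-1/n\ge cGB/2 .$$

For each of the $N$ input points $t$, let $S_t=\sum_{i:x_i=t}\epsilon_i$. Then $\mathbb E\sum_t\|S_t\|^2=\sigma^2GB$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_i\langle\bar f(x_i),\epsilon_i\rangle=\mathbb E\sum_t\langle\bar f(t),S_t\rangle\le\big(N\,\mathbb E\operatorname{err}(\hat f)\big)^{1/2}(\sigma^2GB)^{1/2}.$$

The last two displays give $\mathbb E\operatorname{err}(\hat f)\ge cGB/n$. ∎

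## I Proof of Lemma 9

Fix an architecture satisfying (4), with $C_\eta\ge1$. Then $p^{2/d}\ge n^\eta/\log n$, so $K\ge p\ge n^{\eta/3}$ for large $n$. For a real function $h$, define

$$\operatorname{Gain}(h)=n-\sum_i\big(h(x_i)-\xi_i\big)^2=\sum_i\big(2\xi_ih(x_i)-h(x_i)^2\big).$$

**Step 1: half the width can fit noise.** Put $r=\lfloor(\eta/4)\log_{16}n\rfloor$ and $q=16^r$. Then $q+1\le\lfloor p/2\rfloor$. At width $\lfloor p/2\rfloor$ and depth $L$, Lemma 4 applies with $\kappa=1$ and $B=\lfloor cK\rfloor$, where $c\le1$.

Assign observations to cells by their first coordinate. The expected count in a cell is $\nu=n/(Bq)\ge n^{3\eta/4}$. By Chernoff's inequality, all counts lie in $[\nu/2,2\nu]$, except with probability $2ne^{-\nu/8}$. Condition on such inputs.

Call a cell *good* if its signs sum to at least $\sqrt{\nu r}/4$. Split its observations into $r$ groups, each of size at least $\nu/(4r)$. By the Paley–Zygmund inequality and symmetry, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32$. The cell is therefore good with probability at least $16^{-r}=1/q$.

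Each block contains a good cell with probability at least $1-1/e$, independently of the other blocks. By Hoeffding's inequality, at least $B/2$ blocks do, except with probability $e^{-B/50}$.

Let $\chi$ select one good cell from each of these blocks, and put $a=\frac18\sqrt{r/\nu}\le1$. Each selected cell contributes at least $a\sqrt{\nu r}/2-2a^2\nu=r/32$ to the gain of $a\chi$. Hence

$$\operatorname{Gain}(a\chi)\ge Br/64\ge2\beta V$$

for a constant $\beta=\beta_\eta>0$ that does not depend on $C_\eta$.

**Step 2: every ERM fits noise.** Apply Lemma 6 to the empirical measure of the inputs, and copy $x$ through the first $L-1$ layers. This gives a network $f^\circ$ of width $\lfloor p/2\rfloor$ and depth $L$ with

$$P_n\|f^\circ-\Gamma\|^2\le Cp^{-2/d}.$$

We may set its first coordinate to zero. If $\Gamma=0$, take $f^\circ=0$.

Compare an ERM $\hat f$ with $f^\circ+\sigma a\chi e_1$, which is realized on the sample by a network in $\mathcal F(m,\mathbf p)$. Dropping the nonnegative losses of the other coordinates of $\hat f$ gives

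$$\sigma^2\operatorname{Gain}(\hat f_1/\sigma)\ge2\sigma^2\beta V-Cnp^{-2/d}-1\ge\sigma^2\beta V .$$

The last inequality holds if $C_\eta$ in (4) and $n$ are large enough. Truncation to $[-1,1]$ cannot decrease the gain. Thus $h=T(\hat f_1/\sigma)$ satisfies $\sum_i\xi_ih(x_i)\ge\beta V/2$.

**Step 3: the fitted noise affects fresh inputs.** Apply Lemma 2(b) to $\{T(f/\sigma):f\in\mathcal F(1,\mathbf p)\}$ with $\lambda=22/\beta$. Except with probability $4e^{-V}$, every ERM satisfies

$$11V\le2e^\lambda nPh^2+9V .$$

Hence $Ph^2\ge e^{-\lambda}V/n$. Since $\Gamma_1=0$ and $\sigma\le1$, inequality (2) gives

$$\operatorname{err}(\hat f)\ge\sigma^2Ph^2\ge c_\eta K\log n/n.$$

For one architecture, the total failure probability is at most $Cn\exp(-cn^{\eta/3})$. At most $n^2$ pairs $(L,p)$ satisfy (4), so a union bound completes the proof. ∎

## J Proof of Lemma 10

Let $k$ be the least integer with $N:=k^d\ge C_1(K/m+p_L)\log n$, where $C_1$ is a large constant. For large $n$, we have $N\le n^3$. Let $x$ be uniform on $\Omega=\{0,1/k,\dots,(k-1)/k\}^d$, and take zero noise.

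Each sign array $s\in\{-1,1\}^{\Omega\times\{1,\dots,m\}}$ defines a map

$$\Gamma_j(x)=\frac{s_{xj}}{2k\sqrt m},$$

which is 1-Lipschitz and bounded by 1.

By Lemma 1 and the choice of $C_1$, the networks produce fewer than $e^{Nm/8}$ sign arrays on $\Omega$, where zero is counted as negative. By Hoeffding's inequality, a uniformly random array is within Hamming distance $Nm/4$ of a given array with probability at most $e^{-Nm/8}$. Some $s$ therefore differs from the array of every network in at least $Nm/4$ entries.

Clipping preserves signs. For this target, every network satisfies

$$\operatorname{err}(f)\ge\frac1N\cdot\frac{Nm}4\cdot\frac1{4k^2m}=\frac1{16k^2}.$$

This proves the first bound. For the separate class, apply the same argument with $m=1$ to the first output coordinate, set the other target coordinates to zero, and use $p_L\le K$. ∎
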